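# Scheduling jobs of equal length with random costs: integrality, limiting values and gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crama and Spieksma studied the problem of scheduling $n$ jobs of common length $p$ on one machine with $T$ periods, when the cost of a job depends arbitrarily on its start. On random instances they found that the LP-relaxation was nearly always integral if $T$ was either relatively large or close to $np$. We ask what becomes of this observation as $n$ grows. We assume independent exponential costs, $p\ge2$ and $T>np$, and we write $\rho=np/T$ for the load.

The probability that the relaxation is not exact is shown to be of order $\rho^2$, uniformly in $p$ and $T$. For $\rho\le1/25$, the ratio of the optimum to the LP value nevertheless tends to 1.

For $\rho\to1$, we determine the LP value to first order. The ratio is then asymptotically at least an explicit constant exceeding $5/4$, and this constant is best possible. If there are $o(n)$ idle periods, we determine the ratio itself. It then tends to $\pi^2/6$ when both $p$ and the number of idle periods grow.

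*Keywords:* Scheduling; Probabilistic analysis; Integrality gap; Random assignment

## 1. Introduction

Problem SEL of Crama and Spieksma (1996) asks for a cheapest single-machine schedule of $n$ jobs of length $p$ within the periods $1,\dots,T$. Starting job $j$ in period $t$ costs $c_{jt}$. With $N=T-p+1$, its time-indexed formulation (see also Sousa and Wolsey, 1992) reads

$$\min\ \sum_{j=1}^n\sum_{t=1}^N c_{jt}x_{jt}$$

$$\text{subject to}\quad \sum_{t=1}^N x_{jt}=1,\qquad j=1,\dots,n,\tag{1.1}$$

$$\sum_{j=1}^n\sum_{t=s}^{s+p-1}x_{jt}\le1,\qquad s=1,\dots,N-p+1,\tag{1.2}$$

$$x_{jt}\in\{0,1\}\quad\text{for all } j,t.\tag{1.3}$$

Constraints (1.2) say that every period is occupied to an extent of at most 1. Let OPT be the optimal value. Let LP be the minimum over the polytope $Q$ given by (1.1), (1.2) and $x\ge0$.

SEL is NP-hard already for $p=2$. Yet, in Section 5 of their paper, Crama and Spieksma had to tune $T$ to obtain fractional LP-solutions from random costs. The relaxation was almost always integral both for $T\ge(p+1)n$ and for $T=p(n+1)$. Their reported instances have uniformly distributed integer costs and at most 30 jobs. This raises the question studied here: *for which $p$ and $T$ is the relaxation of a large random instance exact, and how far off is it otherwise?*

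As is customary for the random assignment problem, we take the $c_{jt}$ to be independent exponential variables of mean 1. The optimal LP-solution is then almost surely unique, so it is integral precisely when $\mathrm{LP}=\mathrm{OPT}$. Put

$$d=T-np,\qquad \rho=\frac{np}{T},\qquad \gamma=\frac dn,\qquad q=\min(p,d+1).$$

If $p=1$ or $d=0$, SEL is an assignment problem. **We assume throughout that $p\ge2$ and $d\ge1$.** Otherwise $p$ and $T$ are arbitrary functions of $n$. Limits refer to $n\to\infty$, and "whp" means with probability tending to 1.

In Section 2, we show that $\mathrm{OPT}/\mathrm{LP}\to1$ in probability if $\rho\le1/25$. Section 3 treats $\rho\to1$, and proves that then, in probability,

$$\mathrm{LP}\sim L_q\,\varphi(\gamma).$$

Here, with $\Pi(x)$ a Poisson variable of mean $x$,

$$L_q=\int_0^\infty-\log \mathbb E\min\Big(\frac{\Pi(qu)}{q},1\Big)\,du,\qquad \varphi(\gamma)=\big(\sqrt{1+\gamma}-\sqrt\gamma\big)^2.\tag{1.4}$$

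In Section 4, we deduce that for $\rho\to1$ the ratio $\mathrm{OPT}/\mathrm{LP}$ is asymptotically at least $\zeta(2)/L_2>5/4$, where $\zeta(2)=\pi^2/6$. A single idle period produces exactly this limit. Finally, Section 5 shows that $\mathbb P(\mathrm{LP}<\mathrm{OPT})=\Theta(\rho^2)$ at all loads. Thus the relaxation is exact whp if and only if $\rho\to0$.

We know of no earlier probabilistic analysis of SEL. The closest results concern the case $d=0$, where $\mathrm{OPT}\to\zeta(2)$ (Aldous, 1992, 2001), and its extension to vertex capacities (Wästlund, 2010; Hessler and Wästlund, 2010). The function $\varphi$ is a time constant in directed first-passage percolation, found by O'Connell (2000). We use these results as tools. The point is that the LP can mix several sets of starting periods, while a schedule must choose one.

Let us also mention that Schulz and Uhan (2011) proved integrality gaps for almost all instances of a scheduling problem with random precedence constraints, and that Dyer and Frieze (1992) analysed the random generalized assignment problem. Our use of tree-like components in Section 2 is in the spirit of work on sparse random graphs, such as Gamarnik et al. (2006).

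## 2. SEL under light load

Call a pair $(j,t)$ an *option* of job $j$. It occupies the periods $t,\dots,t+p-1$, and two options *overlap* if they occupy a common period. Each job lists its options by increasing cost. These lists are independent uniformly random permutations.

**Theorem 2.1.** *If $\rho\le1/25$, then $\mathbb P(\mathrm{LP}<\mathrm{OPT})=O(\rho^2)$, with an absolute constant. Moreover, whp,*
$$\mathrm{OPT}\le\big(1+2(\log n)^3/n\big)\,\mathrm{LP}.$$

**Proof.** We *open* options one at a time. Call a job unsettled if it has no open option, or if its last open option overlaps another open option. As long as there is an unsettled job, the first such job opens the next option on its list. We stop if that list is exhausted.

A *cluster* is a connected component of the overlap graph of the open options. Let $G$ be the bipartite multigraph on jobs and clusters in which each open option is an edge joining its job to its cluster. For a component of $G$, let $k$ be its number of jobs, and let $z$ be its number of edges minus its number of clusters. Then $z\ge k-1$, with equality precisely for trees.

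Call an open option *crowded* if its cluster has at least two options. All open options of a job, except possibly the last, are crowded. A job opens a second option only after meeting another job. Hence a component with $z\ge1$ has $k\ge2$, and the crowded options of each of its jobs form a nonempty prefix of that job's list.

*Counting components.* A *pattern* consists of

- a set of $k$ jobs;
- a nonempty prefix of the list of each, with $M$ list positions in total;
- a division of these positions into $h$ sequences, each of length at least 2.

Put $z=M-h$, so that $M\le2z$. The pattern *occurs* if, along each sequence, each starting period exceeds the preceding one by one of $0,\dots,p-1$. A component with $z\ge1$, at any stage, yields an occurring pattern with the same $k$ and $z$: sort each cluster of at least two options by starting period.

Suppose $2z\le n$. Revealing the positions one by one shows that a pattern occurs with probability at most $(p/(N-n))^z$. Notice that $N-n\ge T(1-\rho)$. The number of patterns with given $k,z,h$ is

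$$\binom nk\binom{M-1}{k-1}\frac{M!}{h!}\binom{z-1}{h-1}\le\frac{n^k z!}{k!}\,4^{z+h}\binom{z-1}{h-1}.$$

Summing over $h$, we find that the expected number of occurring patterns with given $k,z$ is at most

$$\frac{z!}{k!}\,n^{k-z}\lambda^z,\qquad\text{where }\lambda=\frac{20\rho}{1-\rho}\le\frac56.\tag{2.1}$$

This is at most $\lambda^z$ for $k\le z$, and at most $n\lambda^z$ for $k=z+1$.

Let $\ell=\lceil10\log n\rceil$. Clusters occupy disjoint intervals of at least $p$ periods, so a new option meets at most two clusters. It therefore merges at most three components and raises their total $z$ by at most 2. The first component to reach $z\ge\ell$ thus has $z<3\ell$. By (2.1), such a component arises with probability $O(n\lambda^\ell)=o(\rho^2)$.

Let $\mathcal E$ be the event that none arises. On $\mathcal E$, no job opens more than $2\ell+1$ options, and the process ends with all jobs settled. Let $Y$ be the number of jobs in final components that are not trees. Such components have $z\ge k\ge2$, so

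$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le\sum_{z\ge2}z^2\lambda^z=O(\rho^2).\tag{2.2}$$

*Solving the components.* Assume $\mathcal E$. Given $x\in Q$, move the weight on the unopened options of each job to its last open option. The cost does not increase. Feasibility is preserved, because the last option overlaps no other open option. Integrality is preserved as well. So both problems may be restricted to open options, and both then decompose over the components of $G$.

Consider a tree component. Join two of its options if they overlap or belong to the same job. The resulting graph consists of cliques (jobs) and interval graphs (clusters), glued at single vertices in a tree-like fashion. It is therefore chordal, and hence perfect. Each of its cliques consists of options of one job, or of options occupying one period. Thus the restricted LP-region is a face of the stable set polytope (Chvátal, 1975), and is integral.

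It follows that $\mathrm{LP}=\mathrm{OPT}$ if $\mathcal E$ holds and $Y=0$. With (2.2), this proves the first assertion.

In general, $\mathrm{OPT}-\mathrm{LP}\le Yc^*$ on $\mathcal E$, where $c^*$ is the largest cost of an open option. By (2.2), $Y\le\log n$ whp. By Chernoff's bound, whp every job has at least $2\ell+1$ options cheaper than $(\log n)^2/N$. Finally, LP is at least the sum of the row minima, which exceeds $n/(2N)$ whp. □

## 3. The LP-relaxation of SEL under heavy load

A *start set* is the set of starting periods of a feasible schedule. Its elements are

$$(k-1)p+1+o_k\quad(k=1,\dots,n),\qquad 0\le o_1\le\dots\le o_n\le d.$$

We call $o_k$ the *offset* of position $k$. There are $\binom{n+d}{n}$ start sets, as in Theorem 2.2 of Crama and Spieksma (1996). This number is $e^{o(n)}$ if $d=o(n)$.

For $x\in Q$, the column sums $y_t=\sum_jx_{jt}$ satisfy $\sum_ty_t=n$ and the constraints (1.2). This system has an interval matrix, so $y$ is a convex combination of incidence vectors of start sets. Consequently, if $u_j+v_t\le c_{jt}$ for all $j$ and all $t$ belonging to some start set, then

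$$\mathrm{LP}\ge\sum_ju_j+\min_S v(S).\tag{3.1}$$

Here $S$ ranges over start sets, and $v(S)=\sum_{t\in S}v_t$.

We need three known results. In each, all costs and weights are independent exponentials of mean 1.

**(A)** (Aldous, 1992, 2001.) The optimum of the $n\times n$ assignment problem converges to $\zeta(2)$ in probability and in mean.

**(B)** (Wästlund, 2010; Hessler and Wästlund, 2010.) In an $n\times qn$ matrix, let $C_k$ be the least sum of $k$ entries, with at most $q$ in each row and at most one in each column. Let $R(x)$ be a sum of $n$ independent copies of $\min(\Pi(x),q)$. Let $R'(y)$ be an independent binomial variable with parameters $qn$ and $1-e^{-y}$. Then, for $k\le qn$,

$$\mathbb E\,C_k=\int_0^\infty\!\!\int_0^\infty\mathbb P\big(R(x)+R'(y)<k\big)\,dy\,dx.$$

**(C)** (O'Connell, 2000; see Martin, 2009, Eq. (5.5).) Let $F(n,d)$ be the minimum of $\sum_{k=1}^nw(k,o_k)$ over all $0\le o_1\le\dots\le o_n\le d$. For fixed $\Gamma>0$, we have $F(n,\lfloor\Gamma n\rfloor)/n\to\varphi(\Gamma)$ almost surely.

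Since $F(n,d)$ is nonincreasing in $d$ and is bounded by a sum of $n$ exponentials, (C) gives $F(n,d)/n\to\varphi(\Gamma)$ in mean whenever $d/n\to\Gamma\in[0,\infty)$. Notice also that $\Gamma\varphi(\Gamma)\to1/4$ as $\Gamma\to\infty$.

**Lemma 3.1.** *The numbers $L_q$ are nonincreasing, with $L_1=\zeta(2)$ and limit 1. Moreover, $1.25<\zeta(2)/L_2<1.27$.*

**Proof.** We have $L_1=\int_0^\infty-\log(1-e^{-u})\,du=\zeta(2)$. The variable $\Pi(qu)/q$ is a mean of $q$ independent copies of $\Pi(u)$. A mean of $q+1$ terms is the average of the means that omit one term. By concavity, the expectation in (1.4) is thus nondecreasing in $q$. It tends to $\min(u,1)$, so $L_q\to1$ by dominated convergence.

Expanding the logarithm gives

$$2L_2=\int_0^\infty-\log\big(1-e^{-x}(1+x/2)\big)dx=\sum_{k\ge1}\frac{a_k}{k^2},\qquad a_k=\sum_{i=0}^k\frac{k!}{(k-i)!\,(2k)^i}.$$

The $a_k$ increase to 2, and $a_6>1.798$. The first six terms sum to $2.32416\ldots$, and $\sum_{k\ge7}k^{-2}=0.15354\ldots$. Hence $1.3<L_2<1.3157$. □

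Let $B_{n,q}=C_{qn}/q$. This is the value of the $n\times qn$ transportation problem with row sums 1 and column sums $1/q$. Let $B^\theta_{n,q}$ be its value under the truncated costs $\min(c_{jt},\theta/n)$.

**Lemma 3.2.** *Fix $q\ge1$. Then $\mathbb E B_{n,q}\to L_q$. For every $\varepsilon>0$ there are $\theta,\kappa>0$ such that $\mathbb P(B^\theta_{n,q}<L_q-\varepsilon)\le e^{-\kappa n}$ for large $n$.*

**Proof.** Put $\mu(x)=\mathbb E\min(\Pi(x),q)/q$, and let $H_i$ be the $i$th harmonic number. Integrating over $y$ in (B) gives

$$\mathbb E\,C_{qn}=\int_0^\infty\mathbb E\big(H_{qn}-H_{R(x)}\big)\,dx.$$

The ratio $R(x)/(qn)$ is exponentially concentrated at $\mu(x)$, so the integrand tends to $-\log\mu(x)$.

To dominate the integrand, put $s=\mathbb P(\Pi(x)\ge q)$. Then $R(x)\ge qX$, where $X$ is binomial with parameters $n,s$. The integrand is therefore at most

$$q\,\mathbb E(H_n-H_X)=q\sum_{i=1}^n\frac{(1-s)^i}{i}\le-q\log s,$$

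which is integrable in $x$. This proves the first assertion.

Next, let $k=\lceil(1-\eta)qn\rceil$. A selection of $qn$ entries contains either $k$ untruncated entries or at least $\eta qn$ truncated ones. Hence

$$qB^\theta_{n,q}\ge\min(C_k,\eta q\theta)\ge C_k-(C_{qn}-\eta q\theta)^+.$$

By (B) and Fatou's lemma, $\liminf\mathbb E\,C_k$ is at least the area of $\{x,y\ge0:\mu(x)+\eta<e^{-y}\}$. This area tends to $qL_q$ as $\eta\downarrow0$. Also, $C_{qn}$ is bounded by a sum of $q$ assignment optima, so it is uniformly integrable by (A). Choosing first $\eta$ and then $\theta$, we get $\mathbb EB^\theta_{n,q}\ge L_q-\varepsilon/2$ for large $n$.

Changing one row changes $B^\theta_{n,q}$ by at most $\theta/n$. The bounded differences inequality (McDiarmid, 1989) completes the proof. □

**Lemma 3.3.** *Let $q$ be constant and $d=o(n)$. Then $\limsup\mathbb E\,\mathrm{LP}\le L_q$, and $\mathrm{LP}\ge L_q-\varepsilon$ whp for every $\varepsilon>0$.*

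**Proof.** The start sets with constant offsets $0,\dots,q-1$ are disjoint. Let $U_0$ be their union. Every $x\ge0$ with row sums 1 and column sums $1/q$ on $U_0$ lies in $Q$. Thus $\mathbb E\,\mathrm{LP}\le\mathbb EB_{n,q}$.

Let $U$ be the union of all start sets, so that $qn\le|U|\le qn+d$. Take $\theta$ from Lemma 3.2. Let $B'$ be the value of the transportation problem on $U$ with truncated costs $\bar c$, row sums 1 and column sums $n/|U|$. Its solution becomes a solution on $U_0$ with column sums $1/q$ after moving at most $d$ units of weight. Hence $B'\ge B^\theta_{n,q}-d\theta/n\ge L_q-2\varepsilon$ whp.

Choose an optimal dual solution with $v_t=\min_j(\bar c_{jt}-u_j)$. The $v_t$ then lie in an interval of length $\theta/n$, and

$$B'=\sum_ju_j+\frac n{|U|}v(U).$$

We make this choice by applying a fixed rule to the matrix with its columns in an independent random order. Given the reordered matrix, the values $v_t$ are arranged uniformly at random on $U$. For a fixed start set $S$, the inequality of Hoeffding (1963) for sampling without replacement gives

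$$\mathbb P\Big(v(S)<\frac n{|U|}v(U)-\varepsilon\Big)\le e^{-2\varepsilon^2n/\theta^2}.$$

There are $e^{o(n)}$ start sets. By (3.1), $\mathrm{LP}\ge B'-\varepsilon\ge L_q-3\varepsilon$ whp. □

For growing $q$, the column minima $m_t=\min_jc_{jt}$ turn out to be all that matters. Put $\mathrm{LB}=\min_Sm(S)$, so that $\mathrm{LP}\ge\mathrm{LB}$ by (3.1). The variables $nm_t$ are independent exponentials of mean 1. By lack of memory, the *reduced* columns $(c_{jt}-m_t)_j$ are independent, identically distributed, and independent of all the minima. This device is familiar from the assignment problem (Lazarus, 1993).

**Lemma 3.4.** *For every $\varepsilon>0$, whp $\mathrm{LB}\ge(1-\varepsilon)\varphi(\gamma)$.*

**Proof.** Give cell $(k,o)$ the weight $nm_t$, where $t=(k-1)p+1+o$. Then $n\,\mathrm{LB}$ is the minimum in (C), except that cells with the same $t$ share a weight. A path uses at most one of these cells.

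We separate the shared weights one period at a time, in the manner of McDiarmid (1981). Given all other weights, the minimum has the form $\min(a_0,a_1+w)$, where $w$ is the shared weight and $a_1$ is attained through a particular cell. If the cells receive independent copies of $w$, the minimum is at most $\min(a_0,a_1+w')$, with $w'$ the copy at that cell. So $n\,\mathrm{LB}$ stochastically dominates $F(n,d)$.

Passing to subsequences, we may assume that $\gamma$ has a limit. If the limit is finite, (C) applies. If $\gamma\to\infty$, fix $\Gamma$ and put $g=\lceil\gamma/\Gamma\rceil$. Group the offsets into runs of length $g$, padding the last run, and replace each weight by the minimum in its run. This shows that $F(n,d)$ dominates $F(n,\lfloor\Gamma n\rfloor)/g$. Hence $\gamma\,\mathrm{LB}\ge\Gamma\varphi(\Gamma)-o(1)$ whp. Now let $\Gamma\to\infty$. □

**Lemma 3.5.** *If $q\to\infty$ and $\liminf\gamma\ge\Gamma$, where $\Gamma\ge0$ is fixed, then $\limsup\mathbb E\,\mathrm{LP}\le\varphi(\Gamma)$.*

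**Proof.** Fix $\varepsilon>0$ and an integer $r$. By (C), there are integers $a\ge1$ and $b\ge0$ with $\mathbb EF(a,b)/a\le\varphi(\Gamma)+\varepsilon$, where $b/a<\Gamma$ if $\Gamma>0$, and $b=0$ if $\Gamma=0$.

Put position $k$ in *block* $i=\lfloor(k-1)/a\rfloor$. For $l=0,\dots,r-1$, let *lane* $l$ consist of the cells $(k,o)$ with

$$0\le o-ib-l(b+1)\le b.$$

For large $n$, all these offsets are at most $d$, and $r(b+1)\le p$. The latter inequality ensures that all these cells correspond to different periods.

In each block of each lane, choose nondecreasing offsets that minimize the sum of the $m_t$. Within a lane, the choices concatenate to a start set $S_l$. The sets $S_0,\dots,S_{r-1}$ are disjoint and depend only on the minima. They satisfy

$$\mathbb E\,m(S_l)\le\lceil n/a\rceil\,\mathbb EF(a,b)/n\le\varphi(\Gamma)+\varepsilon+o(1).$$

Every $x\ge0$ with row sums 1 and column sums $1/r$ on $\bigcup_lS_l$ belongs to $Q$. Its cost is

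$$\frac1r\sum_lm(S_l)+\sum_{j,t}(c_{jt}-m_t)x_{jt}.$$

The reduced columns are independent of the sets $S_l$. So the minimum of the second term has the same expectation as for $rn$ fixed columns, namely $\mathbb EB_{n,r}-1$. Therefore

$$\limsup\mathbb E\,\mathrm{LP}\le\varphi(\Gamma)+\varepsilon+L_r-1.$$

Let $r\to\infty$ and $\varepsilon\to0$. □

**Theorem 3.6.** *If $\rho\to1$, then $\mathrm{LP}/(L_q\varphi(\gamma))\to1$ in probability.*

**Proof.** It suffices to show that the ratio has mean at most $1+o(1)$, and exceeds $1-\varepsilon$ whp for every $\varepsilon>0$. The hypothesis says that $\gamma/p\to0$. Passing to subsequences, we may assume that $q$ is constant or tends to infinity, and that $\gamma$ has a limit in $[0,\infty]$.

If $q$ is constant, then $\gamma\to0$ and Lemma 3.3 applies. If $q\to\infty$, then $L_q\to1$, and Lemma 3.4 gives the lower bound. Lemma 3.5 gives the upper bound unless $\gamma\to\infty$.

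In that last case, fix $\Gamma>0$ and put

$$g=\lfloor\gamma/(\Gamma+3)\rfloor,\qquad p'=\lceil p/g\rceil+1,\qquad T'=\lfloor T/g\rfloor.$$

Merge each run of $g$ periods into a coarse period. A job starting anywhere in coarse period $t'$ stays within the coarse periods $t',\dots,t'+p'-1$. Let $c'_{jt'}$ be $g$ times the least cost of starting $j$ in coarse period $t'$. This defines a random instance of our model with parameters $n,p',T'$, and its LP value satisfies $\mathrm{LP}\le\mathrm{LP}'/g$.

We have $p'\to\infty$ and $T'-np'\ge d/g-2n-1\ge\Gamma n$. Lemma 3.5 now yields

$$\limsup\gamma\,\mathbb E\,\mathrm{LP}\le(\Gamma+3)\varphi(\Gamma).$$

The right-hand side tends to $1/4$ as $\Gamma\to\infty$, and $\gamma\varphi(\gamma)\to1/4$. □

## 4. The integrality gap of SEL under heavy load

A few idle periods lower the LP value by a constant, but they do not help a schedule.

**Theorem 4.1.** *If $d=o(n)$, then $\mathrm{OPT}\to\zeta(2)$ and $\mathrm{OPT}/\mathrm{LP}-\zeta(2)/L_q\to0$ in probability.*

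**Proof.** OPT is the minimum of $e^{o(n)}$ assignment optima, one for each start set. Any fixed one of them tends to $\zeta(2)$ by (A). By Lemma 3.2 with $q=1$, each is below $\zeta(2)-\varepsilon$ with probability at most $e^{-\kappa n}$. This proves the first assertion. The second follows from Theorem 3.6. □

**Theorem 4.2.** *If $\rho\to1$, then for every $\varepsilon>0$, whp*
$$\frac{\mathrm{OPT}}{\mathrm{LP}}\ge\frac{\zeta(2)}{L_2}-\varepsilon.$$
*If in addition $p=2$ or $d=1$, the ratio tends to $\zeta(2)/L_2$ in probability.*

**Proof.** Pass to subsequences as in Theorem 3.6. If $q$ is constant, then $d=o(n)$, and Theorem 4.1 and Lemma 3.1 apply. This covers the last assertion.

If $q\to\infty$, then $\mathrm{LP}\sim\varphi(\gamma)$. By Lemma 3.1, it suffices to show that $\mathrm{OPT}\ge(1.27-o(1))\varphi(\gamma)$ whp. Put $h(\gamma)=(1+\gamma)\log(1+\gamma)-\gamma\log\gamma$. There are at most $n!\,e^{nh(\gamma)}$ schedules.

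*Case $\gamma\ge0.05$.* A given schedule costs at most $x$ with probability at most $x^n/n!$. Hence, whp,

$$\mathrm{OPT}\ge(1-o(1))e^{-h(\gamma)}.\tag{4.1}$$

The logarithm of $e^{-h}/\varphi$ has derivative

$$\frac1{\sqrt{\gamma(1+\gamma)}}-\log\Big(1+\frac1\gamma\Big).$$

This is positive, since the logarithmic mean of $\gamma$ and $1+\gamma$ exceeds their geometric mean. At $\gamma=0.05$ we have $e^{-h}/\varphi=1.274\ldots$, which settles this case.

*Case $\gamma\le0.05$.* The reduced costs used by a given schedule are independent. Each is 0 with probability $1/n$ and exponential of mean 1 otherwise. Thus

$$\mathbb E\exp\big(-n(c_{jt}-m_t)/0.6\big)\le1.6/n.$$

The probability that some schedule has reduced cost at most $x$ is therefore at most $n!\,e^{nh(\gamma)}(1.6/n)^ne^{nx/0.6}$. By Stirling's formula, whp

$$\mathrm{OPT}\ge\mathrm{LB}+\psi(\gamma)-o(1),\qquad\text{where }\psi(\gamma)=0.6\,\big(1-\log1.6-h(\gamma)\big).$$

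Both $\psi$ and $\varphi$ are decreasing, and

$$\psi(0.01)>0.28>0.27\,\varphi(0),$$
$$\psi(0.03)>0.23>0.27\,\varphi(0.01),$$
$$\psi(0.05)>0.197>0.27\,\varphi(0.03).$$

So $\psi\ge0.27\varphi$ on $[0,0.05]$, and Lemma 3.4 completes the proof. □

**Example 4.1.** Consider the two values of $T$ mentioned in Section 1. If $T=p(n+1)$ with $p$ fixed, then $q=p$, and $\mathrm{OPT}/\mathrm{LP}\to\zeta(2)/L_p$. This limit exceeds $5/4$ for every $p\ge2$, and approaches $\pi^2/6$ for large $p$.

If $T=(p+1)n$ and $p\to\infty$, then $\gamma=1$ and $\mathrm{LP}\to3-2\sqrt2$. By (4.1), $\mathrm{OPT}\ge1/4-o(1)$, so the ratio exceeds $1.45$ whp.

## 5. The probability that the LP-relaxation is exact

To cover intermediate loads, we look for two jobs arranged as in Example 3.2 of Crama and Spieksma (1996). We first show that the other jobs leave room for them with positive probability. The proof conditions on a dual solution, an idea used by Dyer et al. (1986).

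**Lemma 5.1.** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for large $n$ and all $\rho\le1-\varepsilon$. Let $W$ be a fixed union of four intervals of $p$ periods. With probability at least $\delta$, the LP-relaxation for $n-2$ given jobs has an optimal solution leaving $W$ idle.*

**Proof.** Let $Z$ be the set of starting periods from which a job would meet $W$. Then $|Z|<8p$. Delete these columns, and write $n'=n-2$.

Put $g=\lceil\varepsilon p/2\rceil$. A *slot* is an interval of $p+g-1$ periods, and it offers $g$ starts. The number of disjoint slots that fit outside $W$ is at least

$$\frac{T-4p}{p(1+\varepsilon/2)}-5\ge n(1+\varepsilon/2)-9\ge n'+r,\qquad\text{where } r=\lceil\varepsilon n/4\rceil.$$

The least costs of the jobs in these slots are independent exponentials of mean $1/g$. Assign the jobs optimally to the first $n'$ slots. Add the average, over all sets of $r$ jobs, of their optimal assignments to the next $r$ slots. We obtain $\hat x\ge0$ satisfying (1.2), with all row sums equal to $1+r/n'$. By (A), its expected cost is $O(1/g)$.

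In particular, the restricted LP is feasible. Choose an optimal dual solution depending only on the undeleted columns. Let $u_j$ be its multipliers for (1.1), and $\pi_s\ge0$ those for (1.2). Complementary slackness gives $u_j\ge0$. By duality,

$$\sum_ju_j-\sum_s\pi_s\ge0,\qquad\Big(1+\frac r{n'}\Big)\sum_ju_j-\sum_s\pi_s\le c\hat x.$$

Hence $\mathbb E\sum_ju_j=O(1/(\varepsilon^2p))$.

If $c_{jt}\ge u_j$ for all $j$ and all $t\in Z$, the dual solution remains feasible when the columns are restored. The restricted optimum is then optimal for the full LP. By independence and Jensen's inequality, this event has probability

$$\mathbb E\exp\Big(-|Z|\sum_ju_j\Big)\ge\exp\Big(-8p\,\mathbb E\sum_ju_j\Big)\ge\exp\big(-O(\varepsilon^{-2})\big).\qquad\square$$

**Theorem 5.2.** *There are absolute constants $K_1,K_2>0$ and $n_0$ such that, for all $n\ge n_0$, $p\ge2$ and $T>np$,*
$$K_1\rho^2\le\mathbb P(\mathrm{LP}<\mathrm{OPT})\le K_2\rho^2.$$

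**Proof.** The upper bound is Theorem 2.1 for $\rho\le1/25$, and is trivial otherwise.

There is an $\varepsilon>0$ such that the probability is at least $1/2$ whenever $n$ is large and $\rho>1-\varepsilon$. Otherwise we could select a sequence of instances with $\rho\to1$ contradicting Theorem 4.2. So assume $\rho\le1-\varepsilon$.

For jobs $i<j$, let $\alpha_1,\alpha_2$ be the successive cost differences between the first three options of $i$. Let $\beta$ be the cost difference between the first two options of $j$. Let $D_{ij}$ be the event that

(i) the first two options of $i$ do not overlap, and neither do those of $j$;

(ii) the first option of $j$ overlaps both of the first two options of $i$;

(iii) $\alpha_1<\beta<\alpha_2$.

If the first option of $j$ starts in $[p,N-p+1]$, there are $p(p-1)$ admissible ordered pairs of options for $i$. There are never more than $4p^2$. Condition (iii) is independent of (i) and (ii). It has probability at least $1/6$, since $\alpha_1,\beta,\alpha_2$ are independent exponentials of rates $N-1,N-1,N-2$. Therefore

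$$\mathbb P(D_{ij})=\Theta(p^2/N^2)=\Theta(\rho^2/n^2).$$

Assume $D_{ij}$, and measure the cost of the two jobs above the sum of their row minima. Every schedule pays at least $\min(\beta,\alpha_1+\alpha_2)=\beta$. Giving weight $1/2$ to each of the four options is feasible by (i), and costs only $(\alpha_1+\beta)/2<\beta$.

Let $E_{ij}$ be the event that $D_{ij}$ holds and that the LP for the other jobs has an optimal solution leaving the periods of these four options idle. On $E_{ij}$ the two fractional solutions can be combined, so $\mathrm{LP}<\mathrm{OPT}$. By Lemma 5.1, $\mathbb P(E_{ij})\ge\delta\,\mathbb P(D_{ij})$.

Let $X$ count the events $E_{ij}$ that hold, and let $Y\ge X$ count the events $D_{ij}$. Events $D_{ij}$ on disjoint pairs are independent. If two pairs share one job, then, given the rows of the first pair, the second event has probability at most $2p/N$. Indeed, the first option of the third job must overlap that of the shared job. Thus

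$$\mathbb EY^2\le(\mathbb EY)^2+(1+4np/N)\,\mathbb EY=O(\rho^2).$$

Since $\mathbb EX=\Omega(\rho^2)$, we conclude that $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EY^2=\Omega(\rho^2)$. □

Three matters are not settled here. We have not determined $\mathrm{OPT}/\mathrm{LP}$ at fixed loads between $1/25$ and 1, and the constant $1/25$ is not claimed to be sharp. Under heavy load, we know OPT to first order only for $d=o(n)$. Finally, we have not analysed how much of the gap in Theorem 4.2 is closed by the cutting planes of Crama and Spieksma.
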